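# Market Segmentation with a Public Popularity Signal: Ranking Capacity and the Price of Honesty

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies a trial-offer market with position bias, social influence and $K$ consumer segments. The firm knows the market parameters and may personalize rankings by segment, but it must show everyone the same popularity signal. Trials follow a logit model in which popularity has an exponent $r>0$, and the objective is the long-run purchase rate. Define the *capacity* $n^*$ as the least number of bottom positions that together are at least as visible as the top one. We prove that no policy outsells the best division of the consumers into $n^*$ separate markets with one ranking each. This holds even if the firm falsifies the purchase counts, provided that a displayed count diverges whenever the true one does. If the firm may withdraw products and leave positions empty, then for $r\le1$ a truthful policy earns more than half of this bound. Falsification therefore at most doubles sales, and the factor 2 is exact for $r=1$ and asymptotically fixed catalogues. For each $r>1$, the worst-case factor is $\Theta(\log\log n^*)$. If instead every product must stay listed and $r=1$, the worst case is very different. Falsification can multiply sales by almost $K$. Rotating the best sellers forever can beat every truthful policy with convergent market shares by a factor of almost $K-2$. The optimal truthful rate is NP-hard to approximate within $K^{1-\epsilon}$.

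## 1 Introduction

Online platforms direct attention by ordering their products and by reporting how popular each one is. Since the MusicLab experiment (Salganik et al., 2006), the interaction of these two instruments has been studied in trial-offer markets, where consumers sample a product before deciding whether to buy it. With homogeneous consumers, ranking by quality and reporting the true counts is asymptotically optimal (Van Hentenryck et al., 2016).

Berbeglia, Berbeglia and Van Hentenryck (2015), henceforth BBV, introduced consumer segments into this model. They compared one ranking and one counter for everybody with a separate ranking and counter for each segment, and proved that the second design can sell up to $K$ times as much. Many platforms follow neither design. Their lists are personalized, but the number of downloads or views next to a product is the same for all visitors.

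The shared counter couples the segments. A sale to one segment makes the product more distracting to all the others, so the firm faces a stochastic control problem. It also has a reason to distort the counter. BBV list the incentive to hide or misreport information, and the effect of nonlinear signals, among their directions for future research. This paper addresses both for public purchase counts. Its results are the following.

1. It bounds what a public signal can achieve. Let $F(n)$ be the purchase rate of the best division into $n$ separate markets with one ranking each. No policy exceeds $F(n^*)$ if displayed counts diverge whenever true counts do. The capacity $n^*$ depends only on the position visibilities.

2. It shows that, for $r\le1$, a truthful firm that can withdraw products and leave positions empty earns more than $F(n^*)/2$ in every market. The resulting factor 2 is exact for $r=1$ and asymptotically fixed catalogues. For $r=1$, a constant-factor policy can be computed in polynomial time.

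3. It shows that the constant bound ends at $r=1$. For the same firm and each fixed $r>1$, the worst-case gain from falsification is of order $\log\log n^*$.

4. It shows that, for $r=1$, these guarantees fail when all products must stay listed. Truthfulness can then cost a factor of almost $K$, convergence of the market shares can cost a factor of almost $K-2$, and the optimal rate is NP-hard to approximate within $K^{1-\epsilon}$. A constant guarantee survives for visibilities $j^{-\gamma}$ with fixed $0<\gamma<1$.

Section 2 discusses earlier work and Section 3 gives the model. Section 4 presents the upper bound, Section 5 the truthful policies, and Section 6 the case of a compulsory catalogue. Section 7 concludes. Proofs are collected in the appendix.

## 2 Related literature

The choice model comes from Krumme et al. (2012). For one segment, Abeliuk et al. (2015) analyzed the greedy performance ranking and Van Hentenryck et al. (2016) the quality ranking. Maldonado et al. (2018) studied the exponent $r$ and showed that a homogeneous market is predictable for $r\le1$.

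BBV's comparison implies that their average quality ranking is within a factor $K$ of every policy considered here. We know of no better earlier guarantee for a shared signal. Their hardness result concerns one period and a common ranking. With personalized rankings, the one-period ranking problem splits into $K$ tractable problems, so the hardness proved here comes from the dynamics.

The closest later work is by Zhu et al. (2023), who allow segment-dependent visibilities with a shared signal. For static rankings and $r<1$, they obtain an equilibrium from Brouwer's theorem, which we also use. They prove convergence when either the visibilities or the qualities are common to all segments, and they examine dynamic rankings by simulation. We make neither assumption and compare with the best dynamic policy.

Golrezaei et al. (2020) study rankings that resist fake users, whereas the manipulator here is the firm. Gur et al. (2019) compare strategic and truthful disclosure by a platform to a seller. El Housni and Topaloglu (2023) study a static mixed logit problem in which a common product selection is followed by personalization. Our benchmark $F(n)$ is a segmentation problem in the sense of Kleinberg et al. (2004).

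Three ideas in the proofs have classical sources. Lemma 1 uses the "new worse than used" property of geometric sums (Brown, 1990). Lemma 3 is a discrete form of the time change of Athreya and Karlin (1968). The use of logarithmic growth rates to exclude competitors, and of oscillation to escape exclusion, is familiar from ecology (Armstrong and McGehee, 1980).

## 3 The Model

**Motivation.** The firm recognizes each consumer's segment and may order the list accordingly. The catalogue and the displayed counts are public, so they cannot depend on who is looking.

**Formalization.** There are $N$ products and $N$ positions, with visibilities $v_1\ge\dots\ge v_N\ge0$ and $v_1>0$. Segment $k\in[K]$ has weight $w_k>0$, appeals $a_{i,k}>0$, qualities $q_{i,k}\in[0,1]$ and outside option $z_k\ge0$. The weights sum to one and some quality is positive. The firm knows all the parameters.

At the start of period $t=0,1,\dots$, the firm chooses an offer set $O\subseteq[N]$, a signal $y=y^t\in\mathbb R^N_{\ge0}$, and a ranking $\sigma_k$ for each segment. A ranking is an injective map from $O$ to the positions, and unused positions stay empty. A consumer then arrives, whose segment is drawn independently from $w$. If it is $k$, she tries product $i\in O$ with probability

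$$p_{i,k}=\frac{v_{\sigma_k(i)}(a_{i,k}+y_i)^r}{\sum_{j\in O}v_{\sigma_k(j)}(a_{j,k}+y_j)^r+z_k},\tag{1}$$

and then buys it with probability $q_{i,k}$. Throughout, $0/0=0$.

Let $d_i^t$ be the number of purchases of $i$ before period $t$, and let $D^t=\sum_id_i^t$. The market shares are $d^t/D^t$. A policy may be randomized and may depend on the whole history. Its *rate* is $\mathbb E[\liminf_tD^t/t]$.

**Definition 1.** A policy is *honest* if $y^t=d^t$ for all $t$. It is *responsive* if, almost surely, $y_i^t\to\infty$ for every $i$ with $d_i^t\to\infty$. It has a *fixed catalogue* if there is a set $O$ that, almost surely, is the offer set in all but $o(t)$ of the first $t$ periods. It has a *full catalogue* if the offer set is always $[N]$.

A responsive firm may invent purchases, conceal most of the real ones, or reverse the order of the counts. Let $R_{\rm hon}$ and $R_{\rm resp}$ be the suprema of the rates of honest and of responsive policies. The *price of honesty* is $R_{\rm resp}/R_{\rm hon}$.

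BBV's model with a global signal has $r=1$, $y^t=d^t$, a full catalogue and a common ranking. Their Supplementary Appendix D adds common offer sets that may change in each period.

## 4 The Capacity of a Ranking

For a *menu* $S\subseteq[N]$, let

$$f(S)=\sum_kw_k\max_{i\in S}q_{i,k},\qquad F(n)=\max_{|S|\le n}f(S),$$

with $f(\emptyset)=0$. Suppose that the segments are divided into $n$ groups, each with its own linear signal and average quality ranking. By BBV's convergence theorem, each group ends up trying its best product on average (ties aside). Thus $F(n)$ is the rate of the best such division. The two designs compared by BBV earn $F(1)$ and $F(K)$.

**Definition 2.** Let $V_n$ be the sum of the $n$ smallest visibilities, with $V_0=0$. The *capacity* is $n^*=\min\{n:V_n\ge v_1\}$.

If one featured position is $\rho$ times as visible as each of the others, then $n^*=\min\{\lceil\rho\rceil,N\}$. If $h$ positions are invisible and the rest are equally visible, then $n^*=h+1$.

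The next lemma shows that one random menu of at most $n^*$ products dominates all rankings at once.

**Lemma 1.** *Let $y_i>0$ for $i$ in a nonempty set $O$. Draw products from $O$ independently with probabilities proportional to $y$, and let $S$ consist of the first $\min\{n^*,|O|\}$ distinct products drawn. For every ranking $\sigma$ of $O$ and every $q\in[0,1]^O$,*

$$\frac{\sum_iv_{\sigma(i)}y_iq_i}{\sum_iv_{\sigma(i)}y_i}\le\mathbb E\max_{i\in S}q_i.$$

The law of $S$ depends on neither $\sigma$ nor $q$, so the same menu serves every segment. Let $P_0$ be the best one-period purchase probability with the signal switched off, that is, with $y=0$.

**Theorem 1.** *For every $r>0$, every responsive policy satisfies $\limsup_tD^t/t\le F(n^*)$ almost surely. If $r\le1$, every policy, responsive or not, has purchase probability at most $P_0+F(n^*)$ in every period.*

## 5 Honest Ranking Policies

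### 5.1 The batch policy

Fix a menu $S$ of size $n\le n^*$. Assign each segment a favorite $i(k)\in\arg\max_{i\in S}q_{i,k}$, and put

$$W_i=\sum_{k:\,i(k)=i}w_kq_{i,k},\qquad c=\frac{V_{n-1}}{(n-1)v_1}.$$

Then $\sum_iW_i=f(S)$, $(n-1)c<1$ and $c<1$.

The *menu ranking* $\sigma_k$ puts $i(k)$ first. It places the other members of $S$ in the last $n-1$ positions, in uniformly random order. For $x\in\mathbb R^S_{\ge0}$, write $|x|=\sum_ix_i$ and

$$\Phi_i(x)=\sum_kw_kq_{i,k}\,\mathbb E\left[\frac{v_{\sigma_k(i)}x_i^r}{\sum_{j\in S}v_{\sigma_k(j)}x_j^r}\right].$$

Keeping only the segments whose favorite is $i$ and applying Jensen's inequality gives

$$\Phi_i(x)\ge\frac{W_ix_i^r}{(1-c)x_i^r+c\sum_jx_j^r}.\tag{2}$$

A vector $x\ne0$ is *sustainable* if $\Phi_i(x)\ge x_i$ for all $i$. Such a vector need not be a stable state of the market, so we hold the market there by releasing the products in batches.

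**Definition 3.** In batch $j=1,2,\dots$ of the *batch policy for $x$*, product $i\in S$ is offered as long as $d_i^t<\lceil x_ij^2\rceil$. The next batch starts as soon as no product remains. Offered products take their positions in the menu ranking, which is redrawn in each period. The true counts are displayed.

**Lemma 2.** *Let $r>0$ and let $x$ be sustainable. Under the batch policy, $\liminf_tD^t/t\ge|x|$ almost surely. If $\Phi(x)=x$, then $d_i^t/t\to x_i$ almost surely for all $i\in S$, and the policy has a fixed catalogue.*

### 5.2 Linear and sublinear signals

**Theorem 2.** *Let $0<r\le1$. Every market has an honest fixed-catalogue policy under which, almost surely, $d^t/t$ converges and*

$$\lim_{t\to\infty}\frac{D^t}{t}\ge\frac{v_1}{v_1+V_{n^*-1}}\,F(n^*).$$

*Consequently,*

$$\tfrac12F(n^*)<R_{\rm hon}\le R_{\rm resp}\le F(n^*).$$

One honest counter with personalized rankings is therefore worth $n^*$ separate markets, up to a factor of two. The theorem also limits manipulation that is not responsive. Since $P_0+F(n^*)\le3\max\{P_0,F(n^*)/2\}$, the better of showing the true counts and showing none earns at least a third of the rate of any policy.

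**Proposition 1.** *Let $r=1$ and $\epsilon>0$. There is a market in which a responsive full-catalogue policy has at least $2-\epsilon$ times the rate of every honest fixed-catalogue policy.*

Among fixed-catalogue policies with $r=1$, the worst-case price of honesty is thus exactly 2.

The proof of Theorem 2 uses an optimal menu and a fixed point. If the offer set may vary freely, a constant-factor guarantee needs neither.

**Corollary 1.** *Let $r=1$. An honest batch policy with rate at least $\frac12(1-1/e)R_{\rm resp}$ can be computed in polynomial time. For every $\epsilon>0$, approximating $R_{\rm hon}$ within $1-1/e+\epsilon$ is NP-hard.*

### 5.3 Superlinear signals

When $r>1$, a best seller attracts more than its proportional share of attention. An honest firm then has difficulty serving audiences of very different sizes at the same time. The loss is unbounded, but it grows very slowly.

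**Theorem 3.** *Fix $r>1$. The supremum of the price of honesty over markets with capacity at most $n$ is $\Theta(\log\log n)$ as $n\to\infty$, with constants that depend only on $r$.*

## 6 Markets with a Compulsory Catalogue

In this section $r=1$ and every product must stay listed, as in BBV's main model. Let $R_{\rm full}$ be the supremum of the rates of honest full-catalogue policies. The average quality ranking earns $F(1)$, and no policy earns more than $F(K)\le KF(1)$. Hence

$$F(1)\le R_{\rm full}\le R_{\rm hon}\le R_{\rm resp}\le KF(1).\tag{3}$$

The next three theorems show that this factor $K$ is essentially the best general guarantee.

**Theorem 4.** *For every $K\ge2$ and $\epsilon>0$, there is a market with $K$ segments in which $R_{\rm full}\le(1+\epsilon)/K$. In the same market, a rate of at least $1-\epsilon$ is attained by a responsive full-catalogue policy, and also by an honest fixed-catalogue policy.*

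**Theorem 5.** *For every $K\ge4$ and $\epsilon>0$, there is a market with $K$ segments with the following properties.*

1. *Some honest full-catalogue policy has rate at least $(K-2-\epsilon)/(K-1)$.*
2. *Under every honest full-catalogue policy, almost surely, either the market shares fail to converge or $\liminf_tD^t/t\le(1+\epsilon)/(K-1)$.*

**Theorem 6.** *For every $\epsilon>0$, approximating $R_{\rm full}$ within a factor $K^{1-\epsilon}$ is NP-hard. This holds even when all visibilities are 0 or 1, appeals do not depend on the segment, and there is no outside option.*

The three proofs use families of identical products that are too numerous to hide. Serving a segment well also feeds these families, which then draw attention from everybody. The policy of Theorem 5 prevents this by resting each best seller in turn. Its rivals lose ground during the rest, while a small group of fans keeps the product alive for a later return. An analysis limited to equilibria misses almost all the value of personalization in this market.

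These examples have a few positions that are far less visible than the average one. A gap of this kind is necessary, as the following bound shows.

**Proposition 2.** *Let $N\ge2$ and $\omega=(v_2+\dots+v_N)/((N-1)v_1)$. Then*

$$R_{\rm full}\ge\frac{F(n^*)}{\max\{2,\,16\,\omega n^*\}}.$$

For $v_j=j^{-\gamma}$ with $0<\gamma<1$, we have $n^*\le2N^\gamma$ and $\omega\le N^{-\gamma}/(1-\gamma)$. The guarantee then depends only on $\gamma$.

The results have three managerial implications for a linear signal. First, a firm that controls its catalogue can value separate counters, up to a factor of two, by comparing $F(K)$ with $F(n^*)$. Second, such a firm gains at most a factor of two from responsive falsification. Third, catalogue control can itself be worth a factor of almost $K$ once rankings are personalized, although it made little difference in BBV's simulations with a common ranking.

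## 7 Conclusions and Future Research

For a firm that may withdraw products and leave positions empty, this paper determined the long-run value of a public signal up to a factor of two when $r\le1$. Responsive falsification cannot exceed the same benchmark. For $r>1$, the worst-case price of honesty is doubly logarithmic in the capacity. For $r=1$ and a compulsory catalogue, it can approach $K$, and good policies may have to keep the market shares moving forever.

Several questions remain. The factor 2 was shown to be exact only for fixed catalogues and $r=1$. We do not know the exact constant for freely varying offer sets or for $r<1$. Corollary 1 leaves a factor of two between the algorithm and the hardness bound. Finally, our honest policies have only asymptotic guarantees, and a known finite horizon may call for different ones.

## Appendix: Proofs

A *counting process* $X^t$ starts at 0 and has increments in $\{0,1\}$. Write $\pi^t$ for the conditional probability of an increment in period $t$, and $\pi_i^t$ when $X=d_i$. The strong law for martingales with bounded increments gives

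$$X^t=\sum_{s<t}\pi^s+o(t)\quad\text{almost surely.}\tag{4}$$

We condition on the history and on the firm's decisions for the period. In the proofs of Lemma 2 and Proposition 2, we average over the random ranking instead.

**Proof of Lemma 1.** We claim that, for every $B\subseteq O$,

$$\Pr[S\cap B\ne\emptyset]\ge\frac{\sum_{i\in B}v_{\sigma(i)}y_i}{\sum_{i\in O}v_{\sigma(i)}y_i}.\tag{5}$$

The lemma follows by taking $B=\{i:q_i>u\}$ and integrating over $u\in[0,1]$.

The claim is trivial if $B$ is empty or $|O|\le n^*$. Otherwise, put $y_B=\sum_{i\in B}y_i$ and $b=\sum_{j\notin B}v_{\sigma(j)}y_j$. Let $X$ be the sum of $v_{\sigma(j)}$ over all draws $j$ that precede the first draw from $B$, counted with repetition. A product $j\notin B$ occurs $y_j/y_B$ times in expectation among these draws, so $\mathbb EX=b/y_B$.

If $S$ misses $B$, these draws include $n^*$ distinct products. They occupy distinct positions, so $X\ge V_{n^*}\ge v_1$. Therefore

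$$\Pr[S\cap B=\emptyset]\le p:=\Pr[X\ge v_1].$$

Each time the running sum has gained at least $v_1$ without a draw from $B$, the later draws form a fresh independent sequence. Hence $\Pr[X\ge mv_1]\ge p^m$ for every integer $m\ge1$, and

$$\frac b{y_B}=\mathbb EX\ge v_1\sum_{m\ge1}p^m=\frac{v_1p}{1-p}.$$

Thus $1-p\ge v_1y_B/(v_1y_B+b)$. Since $v_1y_B\ge\sum_{i\in B}v_{\sigma(i)}y_i$, this proves (5). ∎

**Proof of Theorem 1.** For a product offered in period $t$, put

$$\hat\pi_i^t=\sum_kw_kq_{i,k}\frac{v_{\sigma_k(i)}y_i^r}{\sum_{j\in O}v_{\sigma_k(j)}y_j^r},$$

and put $\hat\pi_i^t=0$ for the others. Apply Lemma 1 with weights $y_i^r$ to the offered products with $y_i>0$, if there are any. Averaging over the segments gives

$$\sum_i\hat\pi_i^t\le\mathbb Ef(S)\le F(n^*).$$

Under a responsive policy, $d_i^t\to\infty$ implies $y_i^t\to\infty$, and then (1) gives $\pi_i^t\le(1+o(1))\hat\pi_i^t$. The other products have bounded sales. Applying (4) to each product proves the first statement.

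If $r\le1$, then $(a+y)^r\le a^r+y^r$. The denominator of (1) is at least both $\sum_jv_{\sigma_k(j)}a_{j,k}^r+z_k$ and $\sum_jv_{\sigma_k(j)}y_j^r$. Splitting the numerator gives $\sum_i\pi_i^t\le P_0+\sum_i\hat\pi_i^t$. ∎

**Proof of Lemma 2.** Let $T$ be the support of $x$. Since $\Phi_i(x)>0$ on $T$ and appeals are positive, every offered product has a positive purchase probability. A batch has finitely many states, so it ends almost surely.

Throughout batch $j$, we have $d_i^t=x_ij^2+O(j)$. When all of $T$ is offered, product $i\in T$ is therefore bought with probability $\Phi_i(x)+o(1)$, uniformly over the batch as $j\to\infty$. Withdrawing other products only lowers the denominator of (1). So $i$ is bought with probability at least $x_i-o(1)$ as long as it is offered.

Product $i$ needs $2jx_i+O(1)$ sales in batch $j$. Fix $\epsilon>0$. By comparison with a binomial variable and Hoeffding's inequality, the batch lasts more than $2j(1+\epsilon)$ periods with probability $e^{-\Omega(j)}$. By Borel–Cantelli, batch $j$ almost surely ends by time $(1+o(1))j^2$. At least $|x|j^2$ purchases have been made by then, which proves the first statement.

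Suppose that $\Phi(x)=x$. Until the first product sells out, each $i\in T$ is bought with probability at most $x_i+o(1)$. So some product sells out within the first $2j(1-\epsilon)$ periods of the batch only with probability $e^{-\Omega(j)}$. Almost surely, batch $j$ thus lasts $2j+o(j)$ periods, and $T$ is offered in all but $o(j)$ of them. The second statement follows. ∎

**Proof of Theorem 2.** Choose $S$ with $n=|S|\le n^*$ and $f(S)=F(n^*)$. For $\epsilon>0$, the map $x\mapsto\Phi(x)+\epsilon\mathbf 1$ sends $[\epsilon,1+\epsilon]^S$ continuously into itself. By Brouwer's theorem it has a fixed point $x=x^\epsilon$. Since $\Phi_i(x)<x_i$, inequality (2) gives

$$W_i\le(1-c)x_i+c\,x_i^{1-r}\sum_jx_j^r.$$

For $r\le1$, the sequences $x_i^{1-r}$ and $x_i^r$ are similarly ordered. Chebyshev's sum inequality gives $\sum_ix_i^{1-r}\sum_jx_j^r\le n|x|$. Summing over $i$, we obtain

$$|x^\epsilon|\ge\frac{f(S)}{1+(n-1)c}\ge\frac{v_1}{v_1+V_{n^*-1}}F(n^*).$$

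Let $x^*$ be a limit point of $x^\epsilon$ as $\epsilon\to0$. It satisfies the same bound.

If $x_i^*>0$, each fraction in $\Phi_i$ either vanishes identically or has a positive denominator at $x^*$. So $\Phi_i$ is continuous there and $\Phi_i(x^*)=x_i^*$. If $x_i^*=0$, this equality holds trivially. Lemma 2 now gives the policy. The final inequalities follow from $V_{n^*-1}<v_1$ and Theorem 1. ∎

**Proof of Proposition 1.** Take $v=(\rho,1,\dots,1)$ with $\rho>1$. Index both the products and the segments by $0,1,\dots,\ell$. Segment $k$ has quality 1 for product $k$ and 0 for the others. Appeals are 1 and $z=0$. With $w=1/(\rho+\ell)$, segment 0 has weight $\rho w$ and each other segment has weight $w$.

Display $y_0^t=t/\sqrt\rho$ and $y_k^t=t/\ell$ for $k\ge1$, and put each segment's product first. The rate of this policy, divided by $\rho w$, is

$$\frac{\sqrt\rho}{\sqrt\rho+1}+\frac1{1+(\rho-1)/\ell+1/\sqrt\rho}.$$

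This tends to 2 as $\ell\to\infty$ and then $\rho\to\infty$.

It remains to show that an honest policy with fixed catalogue $O$ has $\liminf_tD^t/t\le\rho w$ almost surely. Products outside $O$ have $o(t)$ sales. Let $L^t=\sum_{i\in O\setminus\{0\}}d_i^t$. When $O$ is offered, $L^t$ increases with probability at most

$$\rho w\,\frac{\sum_{i\in O\setminus\{0\}}(1+d_i^t)}{\sum_{i\in O}(1+d_i^t)}.$$

Suppose that $\liminf_tD^t/t>\rho w$. Then, for some $\theta<1$, this probability is eventually at most $\theta(L^t+\ell)/t$. By (4), $\limsup_tL^t/t\le\theta\limsup_tL^t/t$, so $L^t=o(t)$. Only segment 0 buys product 0, so $D^t\le\rho wt+o(t)$. This is a contradiction. ∎

**Proof of Corollary 1.** The function $f$ is monotone and submodular. For such functions, the greedy algorithm attains a fraction $1-1/e$ of the optimum under a cardinality constraint (Nemhauser et al., 1978). It therefore finds $S$ with $n=|S|\le n^*$ and $f(S)\ge(1-1/e)F(n^*)$.

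Solve the piecewise linear equation $(1-c)m=\sum_i(W_i-cm)^+$, and put $x_i=(W_i-cm)^+/(1-c)$. Then $|x|=m$, and $(1-c)x_i+c|x|=W_i$ on the support of $x$. By (2), $x$ is sustainable. Also $(1-c)m\ge f(S)-ncm$, so $m>f(S)/2$. Apply Lemma 2 and Theorem 1.

Feige (1998) proved that it is NP-hard to approximate, within $1-1/e+\epsilon$, the maximum number of elements covered by $n$ sets from a given collection. Let the sets be products and the elements equally weighted segments, with qualities given by incidence. Give $n-1$ positions visibility 0 and the rest visibility 1. Then $n^*=n$ and $V_{n^*-1}=0$. Theorem 2 yields $R_{\rm hon}=F(n)$, which is the largest fraction of elements that can be covered. ∎

**Proof of Theorem 3.**

*Upper bound.* Choose $S$ with $n=|S|\le n^*$ and $f(S)=F(n^*)$. Note that $nc\le2$. Put $\theta_i=4nW_i/f(S)$, so that $\sum_i\theta_i=4n$. The products with $\theta_i\ge2$ carry at least half of $f(S)$.

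Let $\lambda=r/(r-1)$, and group these products by the interval $[2^{\lambda^j},2^{\lambda^{j+1}})$, $j\ge0$, that contains $\theta_i$. There are at most $J=1+\log_\lambda\log_2(4n)$ groups. Some group $T$, with interval $[s,s^\lambda)$, therefore has $\sum_{i\in T}W_i\ge f(S)/(2J)$. For $i\in T$,

$$c\sum_{j\in T}\theta_j^r\le c\,s^{\lambda(r-1)}\sum_{j\in T}\theta_j\le4nc\,s^r\le8\theta_i^r.$$

By (2), the vector equal to $W_i/9$ on $T$ and to 0 elsewhere is sustainable. Lemma 2 and Theorem 1 bound the price of honesty by $18J$.

*Lower bound.* Fix an integer $J\ge2$. Define $e_J=0$ and

$$e_j=\left\lceil\frac{re_{j+1}+2r+2}{r-1}\right\rceil\qquad(1\le j<J).$$

Put $s_j=J^{e_j}$ and $\rho=s_1$. The $e_j$ are strictly decreasing, $s_j^{r-1}\ge J^{2r+2}s_{j+1}^r$, and $\log\log\rho=O(J)$.

Group $j$ contains $n_j=\rho/s_j$ products. Each has its own segment, of weight $\mu_j=1/(Jn_j)$, with quality 1 for that product and 0 for the others. Take $v=(\rho,1,\dots,1)$, unit appeals and $z=0$. Then $\rho<N\le2\rho$, so $n^*=\rho$. Displaying the count $t$ for every product, with each segment's product first, earns $\rho/(\rho+N-1)\ge1/3$.

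Now consider any honest policy. Call a product $i$ of group $j$ *established* in period $t$ if $d_i^t\ge\mu_jt/J$. Before time $t$, it is sold at most $\mu_jt/J+1$ times while not established. Such sales total at most $t/J+N$.

Call group $j$ *active* if at least $n_j/J$ of its established products are offered. The established products of an inactive group are bought with total probability at most $1/J^2$, so all inactive groups contribute at most $1/J$. The first active group, say $j$, contributes at most its total weight $1/J$.

Almost surely, for all large $t$, every product $i$ of every group $l$ has $1+d_i^t\le2\mu_lt$. If $l>j$, any consumer then tries $i$ with probability at most

$$\frac{\rho(2\mu_lt)^r}{(n_j/J)(\mu_jt/J)^r}=J(2J)^r\frac{s_l^r}{s_j^{r-1}}\le\frac1J.$$

The groups after $j$ thus contribute at most $1/J$ together. By (4), $\limsup_tD^t/t\le4/J$, and the price of honesty is at least $J/12$. Given a large $n$, take the largest $J$ with $\rho\le n$. ∎

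The results of Section 6 use the following identity.

**Lemma 3.** *For a counting process $X^t$ and any $a>0$, the quantity*

$$\log(a+X^t)-\sum_{s<t}\frac{\pi^s}{a+X^s}$$

*converges almost surely to a finite limit.*

**Proof.** We have

$$\sum_{s<t}\frac{X^{s+1}-X^s}{a+X^s}=\sum_{0\le j<X^t}\frac1{a+j},$$

and the difference between this sum and $\log(a+X^t)$ converges. Subtracting $\sum_{s<t}\pi^s/(a+X^s)$ from the sum leaves a martingale. Its second moment is at most

$$\mathbb E\sum_s\frac{\pi^s}{(a+X^s)^2}=\mathbb E\sum_s\frac{X^{s+1}-X^s}{(a+X^s)^2}\le\sum_{j\ge0}\frac1{(a+j)^2},$$

so it also converges. ∎

**Proof of (3).** Only the first inequality needs an argument. BBV prove it in the absence of ties, and the following covers ties as well. Let $\bar q_i=\sum_kw_kq_{i,k}$. Use a common static ranking $\sigma$ headed by a product, say 1, with $\bar q_1=F(1)$. Since $\pi_1^t=\Omega(1/t)$, Lemma 3 gives $d_1^t\to\infty$.

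Put $Z^t=\sum_jv_{\sigma(j)}d_j^t$. Whenever $d_i^t\to\infty$, we have $\pi_i^t/(1+d_i^t)\sim v_{\sigma(i)}\bar q_i/Z^t$. Lemma 3 then gives $\log d_i^t/\log d_1^t\to v_{\sigma(i)}\bar q_i/(v_1\bar q_1)$. So $d_i^t=o(d_1^t)$ whenever $\bar q_i<\bar q_1$, and the purchase probability tends to $F(1)$. ∎

**Imitation markets.** Theorems 4–6 share one construction. Fix $0<\eta\le1/20$ and let $z=0$.

- There are $m\ge2$ *originals*, with appeal $A\ge2$ for all segments.
- There are $G\ge1$ *families*, each of $M$ *imitations* with appeal 1. The members of family $g$ share qualities $g_k\in[\eta,1]$. Write $\bar g=\sum_kw_kg_k$.
- There are $h=m-1$ positions of visibility 0, and all others have visibility 1. A product in a position of visibility 0 is *hidden*.
- The family size is $M=h(1+\lceil G/\eta^2\rceil)$, so that $\kappa:=h/(M-h)\le\eta^2/G$.

Consider an honest full-catalogue policy. The *weight* $Y_i^t$ of a product is its appeal plus its count, and $Y_g^t$ is the total weight of family $g$. Let $Z_k^t$ be the total weight visible to segment $k$, and put

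$$u_k^t=\frac{w_k}{Z_k^t},\qquad U_k^t=\sum_{s<t}u_k^s,\qquad\Lambda_g^t=\sum_kg_kU_k^t.$$

Then $\pi_i^t/Y_i^t$ is the sum of $q_{i,k}u_k^t$ over the segments from which $i$ is not hidden.

**Lemma 4.** *Under every honest full-catalogue policy, the following hold almost surely.*

*(a) For every family, $\Lambda_g^t\le(1+\eta)\log t+O(1)$.*

*(b) The number $I^t$ of purchases of imitations satisfies $\liminf_tI^t/t\le\max_g\bar g+\eta$.*

**Proof.** At most $h$ members of a family are hidden from any segment. Applying Lemma 3 to each member and averaging gives

$$(1-h/M)\Lambda_g^t-O(1)\le\frac1M\sum_{i\in g}\log Y_i^t\le\log Y_g^t\le\log t+O(1).\tag{6}$$

So $\Lambda_g^t\le(1+\kappa)\log t+O(1)$, which implies (a).

Let $\chi_{g,k}^t$ be the fraction of the weight of $g$ that is hidden from segment $k$. Lemma 3, applied to the whole family, gives

$$\log Y_g^t=\Lambda_g^t-\sum_{s<t}\sum_kg_ku_k^s\chi_{g,k}^s+O(1).$$

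By (6), the double sum is at most $(h/M)\Lambda_g^t+O(1)\le\kappa\log t+O(1)$. We have $g_k\ge\eta$ and $Z_k^s\le s+s_0$, where $s_0$ is the total appeal. It follows that

$$\sum_{s<t}\frac1{s+s_0}\sum_{g,k}w_k\chi_{g,k}^s\le\frac{G\kappa}\eta\log t+O(1)\le\eta\log t+O(1).\tag{7}$$

In period $s$, let $\mu$ be the distribution on all imitations that is proportional to weight. A consumer of segment $k$ buys an imitation with probability at most

$$\mathbb E_\mu[q_{i,k}\mid i\text{ visible to }k]\le\mathbb E_\mu[q_{i,k}]+\mu(\text{hidden from }k)\le\mathbb E_\mu[q_{i,k}]+\sum_g\chi_{g,k}^s.$$

So $I^s$ increases with probability at most $\max_g\bar g+\sum_{g,k}w_k\chi_{g,k}^s$. By (7) and summation by parts, the time averages of the last sum have lower limit at most $\eta$. Now (4) gives (b). ∎

To obtain lower bounds we use *schedules*. A schedule fixes in advance a nonempty set $B_k(t)$ of originals for each segment and period. All other originals are hidden from that segment, and the remaining invisible positions are filled with imitations. For each original that the schedule ever shows, put

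$$\lambda_i(t)=\sum_{k:\,B_k(t)=\{i\}}w_kq_{i,k},\qquad b_i(t)=1+\sum_{s<t}\lambda_i(s).$$

Put also $\hat u_k(t)=w_k/\sum_{i\in B_k(t)}b_i(t)$.

**Lemma 5.** *Suppose that there are $\xi\in(0,1]$, $\beta\in(0,1)$ and $C\ge0$ such that, for all $t$, all originals shown and all families,*

$$b_i(t)\ge\xi(t+1),\qquad\sum_{s<t}\sum_kg_k\hat u_k(s)\le\beta\log(t+1)+C.\tag{8}$$

*Let $0<\delta\le1/4$ satisfy $\beta':=\beta/(1-2\delta)<1$. Suppose that $me^{-\delta A/2}\le\delta$ and $A^{1-\beta'}\ge2Ne^{2C}/(\xi\delta^2)$. Then the rate of the schedule is at least*

$$(1-2\delta)^2\liminf_t\frac1t\sum_ib_i(t).$$

**Proof.** Let $\tau$ be the first period in which $\sum_gY_g^t>\delta Y_i^t$ for some original $i$ that the schedule ever shows. Before $\tau$, we have $\pi_i^t\ge\lambda_i(t)/(1+\delta)\ge(1-\delta)\lambda_i(t)$. Since $1-e^{-\delta}\ge\delta(1-\delta)$, the process

$$\exp\big(\delta\,[(1-2\delta)(b_i(t)-1)-d_i^t]\big),$$

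stopped at $\tau$, is a supermartingale starting at 1.

The conditional expectation of $Y_g^{t+1}$ is at most $Y_g^t(1+\sum_kg_ku_k^t)$. So $\sum_gY_g^te^{-\Lambda_g^t}$ is also a supermartingale, with initial value at most $N$.

Apply the maximal inequality for nonnegative supermartingales to these processes. With probability at least $1-2\delta$, for all finite $t\le\tau$ and all originals shown,

$$Y_i^t\ge\frac A2+(1-2\delta)(b_i(t)-1)\ge(1-2\delta)b_i(t),\qquad\sum_gY_g^te^{-\Lambda_g^t}\le\frac N\delta.$$

On this event, (8) gives $\Lambda_g^t\le\beta'\log(t+1)+2C$ for $t\le\tau$. Moreover,

$$Y_i^t\ge\max\{A,\xi(t+1)/2\}\ge\frac\xi2A^{1-\beta'}(t+1)^{\beta'}.$$

Hence $\sum_gY_g^t\le Ne^{2C}(t+1)^{\beta'}/\delta\le\delta Y_i^t$ for all $t\le\tau$. This forces $\tau=\infty$, and the lower bound on $Y_i^t$ gives the result. ∎

**Proof of Theorem 4.** Take $K$ equally weighted segments and $m=G=K$. Original $k$ has quality $1-\eta$ for segment $k$ and 0 for the others. Family $k$ has quality 1 for segment $k$ and $\eta$ for the others.

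By Lemmas 3 and 4(a), original $k$ satisfies

$$\log Y_k^t\le(1-\eta)U_k^t+O(1)\le(1-\eta^2)\log t+O(1).$$

The originals therefore have $o(t)$ sales, and Lemma 4(b) gives $R_{\rm full}\le1/K+2\eta$.

Now hide from each segment the other $K-1$ originals. A firm that displays $t^2$ for every original and $t$ for every imitation earns $1-\eta$. So does an honest firm that withdraws all the imitations. Take $\eta$ small. ∎

**Proof of Theorem 5.** Let $m=G=K-1\ge3$, $\eta\le1/(4m^2)$ and $q=1-\eta$. Segment 0, the fans, has weight $w_0=\eta^3$. Segments $1,\dots,m$ each have weight $w=(1-w_0)/m$. Original $k$ has quality $q$ for segment $k$, quality 1 for the fans, and 0 otherwise. Family $k$ has quality 1 for segment $k$ and $\eta$ otherwise.

*Convergent shares.* The fans buy original $k$ with probability at most $w_0$ per period. Lemmas 3 and 4(a) give

$$\log Y_k^t\le(1-\eta^2)\log t+\sum_{s<t}\frac{w_0}{Y_k^s}+O(1).$$

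If $x=\liminf_td_k^t/t$ is positive, dividing by $\log t$ yields $1\le1-\eta^2+w_0/x$. So $x\le\eta$ for every original.

Suppose that the market shares converge. For any set of products, the lower limit of its sales per period is then its limiting share times $\liminf_tD^t/t$. These lower limits therefore add up over disjoint sets. With Lemma 4(b), this gives

$$\liminf_tD^t/t\le\frac1m+(m+2)\eta.$$

This bound holds for every value of $A$.

*Rotation.* Let $\Gamma$ be a large integer. Stage $j\ge0$ consists of the periods with $\Gamma^j\le t+1<\Gamma^{j+1}$. In stage $j$, the index $k\in[m]$ with $k\equiv j\pmod m$ *rests* and the others *work*. The schedule is as follows.

- A working segment is shown only its own original.
- The resting segment is shown the $m-1$ working originals.
- The fans are shown only the resting original.

Thus $\lambda_k(t)$ equals $qw$ while $k$ works and $w_0\le qw$ while it rests. In particular, $b_k(t)\ge w_0(t+1)$. After $s$ periods of stage $j$, a working original has $b_k\ge w_0\Gamma^j+qws$.

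Comparison with an integral bounds the sum of $\hat u_k$ over a working stage by

$$L=\frac1{w_0}+\frac1q\log\frac\Gamma{w_0}.$$

For the resting segment, the sum is at most $L/(m-1)\le L/2$. For the fans, it is at most $1+\log\Gamma\le L$. Over $m$ consecutive stages, the sum of $\sum_kg_k\hat u_k$ is therefore at most

$$\left(m-1+\tfrac12+\eta m^2\right)L\le\left(m-\tfrac14\right)L.$$

We have $L/\log\Gamma\to1/q$ as $\Gamma\to\infty$, and $q>1-1/(4m)$. For large $\Gamma$, the last bound is thus at most $\beta m\log\Gamma$ with $\beta<1$. Hence (8) holds with $\xi=w_0$ and $C=m\log\Gamma$.

For small $\delta$ and large $A$, Lemma 5 gives a rate of at least $(1-2\delta)^2(m-1)qw$. Choosing $\eta$, $\Gamma$, $\delta$ and $A$ in that order proves both statements. ∎

**Proof of Theorem 6.** For every $\epsilon>0$, it is NP-hard to approximate the independence number $\alpha$ of a $K$-vertex graph within $K^{1-\epsilon}$ (Zuckerman, 2007). We may assume that the graph has an edge and that $\alpha\ge4$, since the other cases are solvable in polynomial time.

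Let $\eta=1/(20K)$. Each vertex gives a segment of weight $1/K$ and an original, which has quality 1 for that segment and 0 for the others. Each edge gives a family, which has quality $2/3$ for the two endpoints and $\eta$ for the other segments.

By Lemma 3, $\log Y_k^t\le U_k^t+O(1)$ for each original. For an edge $\{k,l\}$, Lemma 4(a) gives

$$U_k^t+U_l^t\le\tfrac32(1+\eta)\log t+O(1),$$

so $\min\{Y_k^t,Y_l^t\}=O(t^{0.8})$. For large $t$, the originals with more than $t^{0.9}$ sales therefore form an independent set. Each of them has at most $t/K+o(t)$ sales. Adding Lemma 4(b), we obtain

$$R_{\rm full}\le\frac\alpha K+\frac4{3K}+2\eta\le\frac{3\alpha}{2K}.$$

Conversely, let $T$ be a maximum independent set. Use $B_k(t)=\{k\}$ for $k\in T$ and $B_k(t)=T$ for $k\notin T$. Then $b_k(t)=1+t/K$ on $T$. Also $\hat u_k(t)$ equals $1/(K+t)$ on $T$ and $1/(\alpha(K+t))$ outside $T$. An edge has at most one endpoint in $T$, and

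$$\tfrac23\left(1+\tfrac14\right)+K\eta<0.9.$$

So (8) holds with $\xi=1/K$, $\beta=0.9$ and $C=1$. With $\delta=1/40$, the conditions of Lemma 5 are met by an appeal $A$ that is polynomial in $K$ and does not depend on $T$. Hence $R_{\rm full}\ge\alpha/(2K)$.

The market has polynomial size, and $R_{\rm full}$ determines $\alpha$ within a factor 3. This constant is absorbed by applying Zuckerman's theorem with $\epsilon/2$. ∎

**Proof of Proposition 2.** For $n\le n^*$, keeping the $n$ largest values $W_i$ of an optimal menu shows that $F(n)\ge(n/n^*)F(n^*)$. If $\omega>1/4$, the claim follows from $R_{\rm full}\ge F(1)$.

Otherwise, let $n\le n^*$ be the largest integer with $n\omega\le1/4$. Either $n=n^*$ or $n\ge1/(8\omega)$, so it suffices to earn $F(n)/2$. Choose $S$ with $|S|\le n$ and $f(S)=F(n)$.

Put the consumer's favorite in $S$ first. Arrange all other products in one of the $N-1$ cyclic shifts of a fixed order, chosen with probability proportional to the resulting denominator in (1). After averaging over the shift, the trial probabilities are exactly those of the visibilities $v_1(1,\omega,\dots,\omega)$.

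A purchase from the first position has probability at most $f(S)$. A purchase from the other positions has probability at most $\sum_j\bar q_jd_j^t/D^t+O(1/D^t)$, and this sum is at most $F(1)\le f(S)$. By (4), $\limsup_tD^t/t\le2f(S)$.

Let $a$ be the smallest appeal. For $i\in S$,

$$\frac{\pi_i^t}{a+d_i^t}\ge\frac{W_i}{d_i^t+\omega D^t+O(1)}.$$

Suppose that $0<x<W_i-2\omega f(S)$. There is $\delta>0$ such that, for large $t$, the right side is at least $(1+\delta)/t$ whenever $d_i^t\le xt$. By Lemma 3, the inequality $d_i^t\le xt$ cannot hold for all large $t$.

If it holds at a large time $t$, let $s<t$ be the last time at which it failed. Then $s\to\infty$ as $t\to\infty$, and Lemma 3 gives

$$\log\frac{a+d_i^t}{a+d_i^{s+1}}\ge\log\frac t{s+1}-o(1).$$

Since $d_i^{s+1}>xs$, we conclude that $\liminf_td_i^t/t\ge x$. Hence $\liminf_td_i^t/t\ge W_i-2\omega f(S)$ for every $i\in S$. Summing over $S$ gives

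$$\liminf_tD^t/t\ge(1-2n\omega)f(S)\ge F(n)/2.\qquad∎$$
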